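\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\AG}{\operatorname{AG}}
\allowdisplaybreaks

\begin{document}
\title{PSDBO: The Optimal Snapshot--Gradient Trade-off\\ for Decentralized Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that solve a bilevel problem over a network spend much of their time on gradients, Jacobians and Hessians. The S$^3$LDBO algorithm skips these evaluations on a fixed fraction of its iterations and keeps an $\mathcal O(1/K)$ rate. We determine how many evaluations of each kind can be skipped under the same assumptions. Let $\kappa$ be the condition number and $\Delta$ the initial gap. Given any budget of $M$ Hessian snapshots, our preconditioned snapshot algorithm (PSDBO) returns a point with squared hypergradient norm at most $\eps$ and no consensus error. After a short initialization, each agent evaluates $\mathcal O(\kappa^2\Delta/\eps)$ upper-level gradients, no Jacobians, and
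\[
\mathcal O\Big(\frac{\kappa^3\Delta}{\eps}\min\Big\{\sqrt\kappa,\ \Big(1+\frac{\kappa^2\Delta}{M\sqrt\eps}\Big)^{11/24}\Big\}\Big)
\]
lower-level gradients. For small $\eps$ and every $M$, we prove that both counts are optimal among deterministic algorithms up to absolute constants. In particular, snapshots on a vanishing fraction of the iterations lower the gradient complexity from $\kappa^{7/2}\Delta/\eps$ to $\kappa^3\Delta/\eps$, and the exponent $11/24$ is exact.
\end{abstract}

\section{Introduction}
Many learning tasks carried out by a network of agents have two levels. Hyperparameters, data weights or shared representations are chosen at the upper level, and a model is fitted at the lower level. The derivatives that such tasks require have very different prices: a Hessian matrix costs far more than a gradient, and the two levels usually involve different data. It is therefore useful to know how often each derivative has to be computed.

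We study the decentralized bilevel optimization (DBO) problem
\begin{equation}\label{DBO}
\min_{x\in\R^d}\ \Phi(x):=F(x,y^*(x))\qquad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\R^q}f(x,y),
\end{equation}
where $F=\frac1n\sum_{i=1}^nF_i$ and $f=\frac1n\sum_{i=1}^nf_i$. Only agent $i$ can evaluate $F_i$ and $f_i$, and messages travel along the edges of a graph $\mathcal G$. Throughout, $\eps$ bounds the \emph{squared} norm of $\nabla\Phi$, and earlier results are quoted in this convention.

\subsection{Related work}
\paragraph{Bilevel optimization}
When $f(x,\cdot)$ is strongly convex, the hypergradient is \cite{GW}
\begin{equation}\label{hg}
\nabla\Phi(x)=\nabla_1F-\nabla^2_{12}f\,v^*(x),\qquad v^*(x)=[\nabla^2_{22}f]^{-1}\nabla_2F,
\end{equation}
with all derivatives taken at $(x,y^*(x))$. Warm-started methods track $y^*$ and $v^*$ as $x$ moves \cite{AM,SOBA}. The matrix-vector products can be replaced by finite differences \cite{YXJ}, and both subproblems can be treated by inexact Newton steps that use fresh curvature in every iteration \cite{NBO}.

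For first-order oracles, Chen, Ji and Zhang \cite{CJZ} gave an $\tilde{\mathcal O}(\kappa^{7/2}/\eps)$ upper bound and an $\Omega(\kappa^{5/2}/\eps)$ lower bound. Zhang et al.\ \cite{Zhang} then showed that $\kappa^{7/2}/\eps$ is the right order up to logarithmic factors, even for randomized algorithms. Their method also reuses the upper-level gradient, which it refreshes about $\kappa^2/\eps$ times. Their oracle does not return Hessian matrices.

Reusing a Hessian over many steps is the lazy Hessian idea of \cite{DCJ}. For single-level objectives with Lipschitz Hessian, trade-offs between gradient and Hessian queries were found by Adil et al.\ \cite{ABSZ}, and lower bounds appear in \cite{Wu}. Lazy cubic Newton steps for bilevel problems were analyzed in \cite{YLCL}. These results need a Lipschitz Hessian of the objective being minimized, whereas our $\Phi$ only has a Lipschitz gradient.

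\paragraph{Decentralized bilevel optimization}
Algorithms for \eqref{DBO} include double-loop methods \cite{CHM}, single-loop methods \cite{SLDBO,SPARKLE} and fully first-order methods \cite{WCMZ}. Our starting point is S$^3$LDBO, due to Yin, Dong, Ma, Wang and Yang \cite{S3}, which combines SLDBO \cite{SLDBO} with snapshot gradient tracking \cite{SSGT}. In each iteration a shared coin with bias $p$ decides whether the agents evaluate all their derivatives or none. The main theorem of \cite{S3} bounds the expected, time-averaged stationarity and consensus errors by $\mathcal O(1/K)$. The admissible stepsizes shrink with $p$, so the resulting bound on the evaluations of each kind stays of order $1/\eps$. The dependence on $\kappa$ is not worked out.

\subsection{Main results}
For an integer $M\ge0$, define
\begin{equation}\label{Gamma}
\Gamma(M):=\min\Big\{\sqrt\kappa,\ \Big(1+\frac{\kappa^2\Delta}{M\sqrt\eps}\Big)^{11/24}\Big\},\qquad \Gamma(0):=\sqrt\kappa .
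\end{equation}
\begin{itemize}
\item We propose PSDBO, which evaluates each kind of derivative on its own schedule. It uses at most $M$ Hessians, $\mathcal O(\kappa^2\Delta/\eps)$ upper-level gradients and $\mathcal O(\Gamma(M)\kappa^3\Delta/\eps)$ lower-level gradients per agent (Theorem~\ref{upper}). The guarantee is deterministic and concerns the returned point. In the terms of \cite{S3}, $K$ iterations of constant gradient cost give the rate $\mathcal O(\kappa^3\Delta/K)$, and only $\mathcal O(\sqrt{\kappa\Delta K})$ of them compute second derivatives, in place of $pK$.
\item We prove matching lower bounds for every $M$ (Theorem~\ref{lower}). Up to $M\asymp\kappa^{10/11}\Delta/\sqrt\eps$, snapshots gain at most a constant factor. The lower-level cost then falls like $M^{-11/24}$. It reaches $\kappa^3\Delta/\eps$ at $M\asymp\kappa^2\Delta/\sqrt\eps$, and further snapshots do not help.
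\item At $M=0$, our bounds remove the logarithmic gaps of \cite{Zhang} for deterministic algorithms and small $\eps$. They also show that S$^3$LDBO needs $\Omega(\kappa^{7/2}\Delta/\eps)$ computing iterations for every $p$ and all stepsizes (Remark~\ref{s3}).
\end{itemize}

The main difficulty is to measure how fast a snapshot goes stale. Lipschitz continuity of the Hessian alone gives the exponent $1/2$ in \eqref{Gamma}. This is not sharp, because $y^*$ moves quickly only along directions of low curvature, and convexity limits how much the Hessian can change along them. We quantify this by a comparison inequality, and we build a convex function from two cones that attains it.

Several ingredients have precedents. Acceleration in the metric of a regularized stale Hessian is used in \cite{ABSZ}, and reuse of the upper-level gradient in \cite{Zhang}. The lower bound follows the zero-chain method \cite{Carmon}, with masks in the style of \cite{Arjevani} and nested linear chains as in \cite{CJZ}. A recursive hierarchy with disjoint selectors and a delay between the two ends of a linear chain already appears in \cite{Zhang}. Our recursion is a different one and loses no logarithm.

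\subsection{Organization}
Section~\ref{prelim} gives the assumptions and the cost model. Section~\ref{algo} develops PSDBO and states both theorems, and Section~\ref{conclude} discusses their scope. All proofs are in the appendix. The paper is theoretical and reports no experiments.

\section{Preliminaries}\label{prelim}
The subscripts $1$ and $2$ denote differentiation in $x$ and $y$. Vectors carry the Euclidean norm, and $\|u\|_P^2=u^\top Pu$. Matrices and higher derivatives carry the operator norm. We write $\gap_\phi(u)=\phi(u)-\min\phi$.

\begin{assumption}\label{A1}
For some $\sigma=1/\kappa\in(0,1]$ and $\Delta>0$:
\begin{enumerate}
\item $f(x,\cdot)$ is $\sigma$-strongly convex for every $x$;
\item each $\nabla F_i$ is $1$-Lipschitz, and $\|\nabla_2F(x,y^*(x))\|\le1$ for every $x$;
\item each $f_i$ is twice differentiable, and $\nabla f_i$, $\nabla^2_{12}f_i$, $\nabla^2_{22}f_i$ are $1$-Lipschitz;
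\item $\Phi(x^0)-\inf\Phi\le\Delta$.
\end{enumerate}
\end{assumption}
These are the conditions of \cite{S3} after dividing all functions by the largest of the constants, say $L$. In the original units, $\kappa=L/\sigma$, the ratio $\Delta/\eps$ becomes $L\Delta/\eps$, and $\Delta/\sqrt\eps$ is unchanged. Lipschitz continuity in the Frobenius norm is a stronger condition. Our upper bound holds under it, but our lower bound concerns the operator norm.

\begin{assumption}[Network topology]\label{A2}
The graph $\mathcal G$ is fixed, undirected and connected, with diameter $D_{\mathcal G}$.
\end{assumption}
This follows from the mixing condition in \cite{S3}. By summing up a breadth-first spanning tree and broadcasting the result, the agents obtain an exact average in $2D_{\mathcal G}$ rounds of neighbor communication.

As in \cite{S3}, the agents compute synchronously. We count three kinds of rounds.
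\begin{itemize}
\item In an \emph{upper round}, each agent may evaluate $F_i$ and $\nabla F_i$ at one point.
\item In a \emph{lower round}, each agent may evaluate $f_i$ and $\nabla f_i$ at one point, together with $\nabla^2_{12}f_i\,v$ and $\nabla^2_{22}f_i\,v$ for one vector $v$.
\item A \emph{snapshot} is a lower round that also returns the matrices $\nabla^2_{12}f_i$ and $\nabla^2_{22}f_i$.
\end{itemize}
Their numbers are $N_F$, $N_f$ and $M$. PSDBO uses neither the products nor the Jacobian matrix. We allow them to make the lower bound stronger.

Our inner solver is Nesterov's method \cite{Nesterov} in the metric of a matrix $P\succ0$. Starting from $z_0=u_0$, with $\tau_j=2/(j+2)$, it computes
\[
w_j=(1-\tau_j)u_j+\tau_jz_j,\qquad u_{j+1}=w_j-P^{-1}\nabla\phi(w_j),\qquad z_{j+1}=z_j-\tau_j^{-1}P^{-1}\nabla\phi(w_j).
\]
We write $\AG(\phi,u_0;P,\chi)$ for the iterate $u_j$ with $j=\lceil4\sqrt\chi\,\rceil$. We need a local form of its usual guarantee.

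\begin{lemma}\label{agd}
Let $\phi$ be convex and $C^2$, with minimizer $u^*$. Suppose $\chi^{-1}P\preceq\nabla^2\phi\preceq P$ on the ellipsoid $\mathcal E=\{u:\|u-u^*\|_P\le\|u_0-u^*\|_P\}$. Then $\gap_\phi(\AG(\phi,u_0;P,\chi))\le\gap_\phi(u_0)/4$.
\end{lemma}

\section{Our PSDBO Algorithm}\label{algo}
\subsection{Algorithm development}
S$^3$LDBO stores three update directions and refreshes them together. Stale second-order information enters these directions directly, so it must be accurate on the scale $\sqrt\eps$. PSDBO uses a stored Hessian only as a preconditioner. Staleness then affects the speed of the inner solver and not its target, and one snapshot serves over a distance that does not depend on $\eps$.

We move $x$ by steps of a fixed length $\alpha$, so that all schedules are periodic. Set
\begin{equation}\label{param}
\alpha=\frac{\sqrt\eps}{1000\kappa^3},\qquad K=\Big\lfloor\frac{4\Delta}{\alpha\sqrt\eps}\Big\rfloor+1,\qquad J=\Big\lceil\frac KM\Big\rceil,\qquad b=\max\Big\{1,\frac{4\kappa^2\Delta}{M\sqrt\eps}\Big\}^{1/12}.
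\end{equation}
We say that snapshots are \emph{enabled} if $M\ge1$ and $b^{11}\le\kappa$. Otherwise $J$ and $b$ are not used. Given a stored upper-level gradient $(\tilde g_1,\tilde g_2)$, we approximate $v^*(x^k)$ by minimizing
\begin{equation}\label{phik}
\phi_k(v)=\alpha^{-2}f(x^k,y^k+\alpha v)-\big\langle\alpha^{-1}\nabla_2f(x^k,y^k)+\tilde g_2,\,v\big\rangle .
\end{equation}
Its gradient involves only gradients of $f$. Its Hessian is $\nabla^2_{22}f(x^k,y^k+\alpha v)$, so one preconditioner serves for both $y$ and $v$.

Every agent runs Algorithm~\ref{alg}. Each derivative of $F$ or $f$ is obtained by one local evaluation and one exact average, so all agents hold the same iterates.

\begin{algorithm}[ht]
\caption{A Preconditioned Snapshot Algorithm for DBO (PSDBO)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Common points $x^0,y^{\rm init}$ and the parameters \eqref{param}. Set $P=I$ and $\chi=\kappa$.
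\STATE From $y^{\rm init}$, repeat $\AG(f(x^0,\cdot),\cdot\,;I,\kappa)$ until reaching $y^{-1}$ with $\|\nabla_2f(x^0,y^{-1})\|\le\alpha$.
\FOR{$k=0,1,\dots,K-1$}
\STATE If snapshots are enabled and $J$ divides $k$, set $P=7b\big(\nabla^2_{22}f(x^k,y^{k-1})+\sigma b^{10}I\big)$ and $\chi=63b^{11}$.
\STATE $y^k=\AG(f(x^k,\cdot),y^{k-1};P,\chi)$.
\STATE If $\lceil\kappa\rceil$ divides $k$, set $(\tilde g_1,\tilde g_2)=\nabla F(x^k,y^k)$.
\STATE If $k=0$, repeat $\AG(\phi_0,\cdot\,;I,\kappa)$ from $0$ until reaching $v^{-1}$ with $\|\nabla\phi_0(v^{-1})\|\le\alpha$.
\STATE $v^k=\AG(\phi_k,v^{k-1};P,\chi)$.
\STATE $d^k=\tilde g_1-\alpha^{-1}\big(\nabla_1f(x^k,y^k+\alpha v^k)-\nabla_1f(x^k,y^k)\big)$.
\STATE If $\|d^k\|\le\frac34\sqrt\eps$, return $(x^k,y^k,v^k)$. Otherwise set $x^{k+1}=x^k-\alpha d^k/\|d^k\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}
We use the stationarity measure of \cite{S3}, without the expectation.

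\begin{definition}
Local points $(x_i,y_i)$ with means $(\bar x,\bar y)$ are \emph{$\eps$-stationary} if
$\|\nabla\Phi(\bar x)\|^2+\frac1n\sum_i\big(\|x_i-\bar x\|^2+\|y_i-\bar y\|^2\big)\le\eps$.
\end{definition}

\begin{theorem}[\textbf{Upper bound}]\label{upper}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $0<\eps\le\min\{1,\Delta\}$, and let $M\ge0$ be an integer. Algorithm~\ref{alg} returns an $\eps$-stationary point with zero consensus error. It uses at most $M$ snapshots, and
\[
N_F=\mathcal O\Big(\frac{\kappa^2\Delta}{\eps}\Big),\qquad
N_f=\mathcal O\Big(\frac{\kappa^3\Delta}{\eps}\,\Gamma(M)+\sqrt\kappa\log\frac{\kappa\,(2+\|\nabla_2f(x^0,y^{\rm init})\|)}{\eps}\Big),
\]
with absolute constants. It takes $\mathcal O(D_{\mathcal G}(N_F+N_f))$ communication rounds. At most $2D_{\mathcal G}M$ of these carry $q\times q$ matrices, and the others carry vectors.
\end{theorem}

For $M=\lceil4\kappa^2\Delta/\sqrt\eps\,\rceil$ we have $b=1$, so each preconditioned call of $\AG$ makes $32$ steps. By \eqref{param}, $\eps\le4000\kappa^3\Delta/(K-1)$ and $M=\mathcal O(1+\sqrt{\kappa\Delta K})$. This is the rate quoted in the introduction.

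\begin{theorem}[\textbf{Lower bound}]\label{lower}
There are absolute constants $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $\Delta>0$, the following holds for some $\eps_0(\kappa,\Delta)>0$. Let $\eps\le\eps_0$, $n\ge1$ and $M\ge0$. Suppose that a deterministic algorithm, with unlimited communication, finds an $\eps$-stationary point of every problem, of any dimension, that satisfies Assumption~\ref{A1} with $x^0=0$ and $y^*(0)=0$. If it uses at most $N_F$ upper rounds and at most $N_f$ lower rounds, of which at most $M$ are snapshots, then
\[
N_F\ge c\,\frac{\kappa^2\Delta}{\eps}\qquad\text{and}\qquad N_f\ge c\,\frac{\kappa^3\Delta}{\eps}\,\Gamma(M).
\]
\end{theorem}

Each inequality holds however large the other count is, and PSDBO attains both at once.

\section{Concluding remarks}\label{conclude}
We have determined, up to constants, which budgets of upper-level gradients, lower-level gradients and Hessian snapshots suffice for deterministic DBO at high accuracy. Order $\eps^{-1/2}$ snapshots are necessary and sufficient to gain a factor $\sqrt\kappa$ over the best gradient-only method, and the exponent $11/24$ governs the intermediate budgets.

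The gain has costs that S$^3$LDBO does not pay. PSDBO has short inner loops, averages over a spanning tree, and stores and factors one $q\times q$ matrix per snapshot. We do not claim that its communication cost is optimal. The lower bound uses high dimension and small $\eps$, and it does not cover arbitrary randomized algorithms. Extending the trade-off to such algorithms and to noisy oracles remains open.

\appendices
\section{Complete proofs of the complexity results}
\subsection{Notation, constants, and roadmap}
The letters $c,C$ denote positive absolute constants, and $C_\kappa$ depends only on $\kappa$. They may change from line to line.

By Assumption~\ref{A1}, $y^*$ is $\kappa$-Lipschitz, $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz, and $\|v^*\|\le\kappa$. By \eqref{hg}, $v^*$ is then Lipschitz with constant $2\kappa^2(1+\kappa)\le4\kappa^3$, and $\nabla\Phi$ with constant $2\kappa(1+\kappa)+4\kappa^3\le8\kappa^3$.

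\paragraph{Roadmap of the proof}
Theorem~\ref{upper} rests on Lemma~\ref{precond}: after $x$ has moved by $\sigma^2b^{12}$, a snapshot still gives relative condition number $\mathcal O(b^{11})$. Theorem~\ref{lower} uses a nonconvex chain with about $\kappa^3\Delta/\eps$ links, divided into stages. Lemmas~\ref{chain} and~\ref{split} build the chain of one stage. Lemma~\ref{switch} makes the Hessian of a stage isotropic until $x$ has moved by about $\sigma^2b^{12}$, and tridiagonal with condition number about $b^{11}$ afterwards. Unless a snapshot is spent on that stage, a constant fraction of its links cost about $b^{11/2}$ lower rounds each.

\subsection{Some lemmas for the convergence rate of Algorithm~\ref{alg}}
\begin{proof}[Proof of Lemma~\ref{agd}]
Suppose $u_j,z_j\in\mathcal E$, so that $w_j\in\mathcal E$. We have $u_{j+1}-u^*=(I-P^{-1}\bar H)(w_j-u^*)$, where $\bar H$ is the mean Hessian on the segment $[u^*,w_j]$. Since $0\preceq\bar H\preceq P$, we get $u_{j+1}\in\mathcal E$, and hence $\phi(u_{j+1})\le\phi(w_j)-\frac12\|\nabla\phi(w_j)\|_{P^{-1}}^2$. Convexity gives $\gap_\phi(w_j)\le(1-\tau_j)\gap_\phi(u_j)+\tau_j\langle\nabla\phi(w_j),z_j-u^*\rangle$. Together,
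\[
\tau_j^{-2}\gap_\phi(u_{j+1})+\tfrac12\|z_{j+1}-u^*\|_P^2\le(1-\tau_j)\tau_j^{-2}\gap_\phi(u_j)+\tfrac12\|z_j-u^*\|_P^2 .
\]
As $\tau_0=1$ and $(1-\tau_j)\tau_j^{-2}\le\tau_{j-1}^{-2}$, the left side is at most $\frac12\|u_0-u^*\|_P^2\le\chi\gap_\phi(u_0)$. So $z_{j+1}\in\mathcal E$, the induction continues, and $\gap_\phi(u_j)\le4\chi(j+1)^{-2}\gap_\phi(u_0)$.
\end{proof}

\begin{lemma}[Hessian comparison]\label{compare}
Let $\phi$ be convex with $1$-Lipschitz Hessian. Suppose $\|y-y'\|\le\ell$ and $\langle\nabla\phi(y)-\nabla\phi(y'),y-y'\rangle\le E$, where $E>0$. Then for every $\tau\ge1$,
\[
\nabla^2\phi(y')\preceq\tau\big(\nabla^2\phi(y)+3E^{1/3}I\big)+(\ell/\tau)I .
\]
\end{lemma}
\begin{proof}
Put $z=(1-1/\tau)y'+y/\tau$. The gradient inequalities at $y$ and $y'$ give
\[
(1-1/\tau)\phi(y')+\phi(y)/\tau-\phi(z)\le E/\tau .
\]
For a unit vector $e$ and $h>0$, convexity gives $\phi(z\pm he)\le(1-1/\tau)\phi(y')+\phi(y\pm\tau he)/\tau$. Add these two inequalities. A central second difference with step $h$ differs from $h^2e^\top\nabla^2\phi\,e$ by at most $h^3/3$, so
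\[
h^2e^\top\nabla^2\phi(z)e\le\tau h^2e^\top\nabla^2\phi(y)e+(1+\tau^2)h^3/3+2E/\tau .
\]
Take $h=E^{1/3}/\tau$, divide by $h^2$, and use $\|\nabla^2\phi(y')-\nabla^2\phi(z)\|\le\ell/\tau$.
\end{proof}

\begin{lemma}\label{precond}
Let $1\le b^{11}\le\kappa$ and $\|x-\tilde x\|\le\sigma^2b^{12}$. Let $\|y-y^*(x)\|\le\sigma$ and $\|\tilde y-y^*(\tilde x)\|\le\sigma$. Put $H=\nabla^2_{22}f(x,y)$, $\tilde H=\nabla^2_{22}f(\tilde x,\tilde y)$ and $P=7b(\tilde H+\sigma b^{10}I)$. Then $H\preceq P\preceq63b^{11}H$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{compare} to $f(x,\cdot)$ at $y^*(x)$ and $y^*(\tilde x)$, in both orders. The points are within $\sigma b^{12}$ of each other and the gradients within $\sigma^2b^{12}$, so we may take $\ell=\sigma b^{12}$ and $E^{1/3}=\sigma b^8$. The two Hessians are within $\sigma$ of $H$ and within $\sigma^2b^{12}+\sigma\le2\sigma b^8$ of $\tilde H$, respectively. Thus
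\[
H\preceq\tau(\tilde H+6\sigma b^8I)+(\sigma b^{12}/\tau)I,\qquad \tilde H\preceq\tau(H+6\sigma b^8I)+(\sigma b^{12}/\tau)I .
\]
With $\tau=b$, the first gives $H\preceq b\tilde H+7\sigma b^{11}I\preceq P$. With $\tau=b^2$, the second gives $\tilde H+\sigma b^{10}I\preceq b^2H+8\sigma b^{10}I\preceq9b^{10}H$.
\end{proof}

\begin{lemma}\label{warm}
Let $\hat\phi$ be $\sigma$-strongly convex with minimizer $\hat u$. If $\|\nabla\phi-\nabla\hat\phi\|\le\beta$ on the segment $[u,\hat u]$, then $\gap_{\hat\phi}(u)\le2\gap_\phi(u)+2\kappa\beta^2$.
\end{lemma}
\begin{proof}
We have $\gap_{\hat\phi}(u)\le\gap_\phi(u)+\beta\|u-\hat u\|$, and $\beta\|u-\hat u\|\le\beta\big(2\kappa\gap_{\hat\phi}(u)\big)^{1/2}\le\frac12\gap_{\hat\phi}(u)+\kappa\beta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
\begin{proof}
Since the last snapshot, $x$ has moved by at most $(J-1)\alpha\le(K-1)\alpha/M\le\sigma^2b^{12}$. Every matrix $P$ used has condition number at most $\kappa$, so $\mathcal E$ lies in the ball of radius $\sqrt\kappa\|u_0-u^*\|$ around $u^*$. When $P=I$ and $\chi=\kappa$, the hypothesis of Lemma~\ref{agd} holds globally.

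\emph{The sequence $y^k$.} We show by induction that $\gap_{f(x^k,\cdot)}(y^k)\le\kappa\alpha^2$. By the initialization, or by Lemma~\ref{warm} with $\beta=\alpha$, the gap of $y^{k-1}$ for $f(x^k,\cdot)$ is at most $4\kappa\alpha^2$. Hence $\|y^{k-1}-y^*(x^k)\|\le3\kappa\alpha$. The ellipsoid $\mathcal E$, which contains any new snapshot point, therefore lies within $3\kappa^{3/2}\alpha\le\sigma$ of $y^*(x^k)$. Lemmas~\ref{precond} and~\ref{agd} complete the induction. In particular, $\|y^k-y^*(x^k)\|\le\sqrt2\kappa\alpha$.

\emph{The sequence $v^k$.} The stored gradient is at most $\kappa$ iterations old. It is thus within $\sqrt2\kappa\alpha+2\kappa^2\alpha\le4\kappa^2\alpha$ of $\nabla F(x^k,y^*(x^k))$. Let $r_k(v)=\nabla^2_{22}f\,v-\nabla_2F$, evaluated at $(x^k,y^*(x^k))$. For $\|v\|\le2\kappa$,
\begin{equation}\label{res}
\|\nabla\phi_k(v)-r_k(v)\|\le\big(\sqrt2\kappa\alpha+\tfrac\alpha2\|v\|\big)\|v\|+4\kappa^2\alpha\le9\kappa^2\alpha,\qquad\|r_k(v)-r_{k-1}(v)\|\le6\kappa^2\alpha .
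\end{equation}
Since $r_k(v^*(x^k))=0$, the minimizer of $\phi_k$ is within $9\kappa^3\alpha$ of $v^*(x^k)$, and its norm is at most $2\kappa$. Put $\beta=24\kappa^2\alpha$. We claim that $\gap_{\phi_k}(v^k)\le\kappa\beta^2$. This implies
\begin{equation}\label{verr}
\|v^k-v^*(x^k)\|\le43\kappa^3\alpha,\qquad\|v^k\|\le2\kappa .
\end{equation}
By the initialization, or by induction with \eqref{res}, \eqref{verr} and Lemma~\ref{warm}, we have $\gap_{\phi_k}(v^{k-1})\le4\kappa\beta^2$. So $v^{k-1}$ is within $\sqrt8\kappa\beta\le1$ of the minimizer. Every $v\in\mathcal E$ then has $\|v\|\le3\kappa$ and $\|y^k+\alpha v-y^*(x^k)\|\le5\kappa\alpha\le\sigma$. Lemmas~\ref{precond} and~\ref{agd} prove the claim.

\emph{Descent.} The first estimate in \eqref{res} applies equally to the Jacobian block. Hence $\|d^k-\nabla\Phi(x^k)\|\le9\kappa^2\alpha+43\kappa^3\alpha\le\sqrt\eps/4$, and a returned point has $\|\nabla\Phi\|\le\sqrt\eps$. Each step that is taken satisfies
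\[
\Phi(x^{k+1})\le\Phi(x^k)-\alpha\sqrt\eps/2+4\kappa^3\alpha^2\le\Phi(x^k)-\alpha\sqrt\eps/4 .
\]
As $K$ such steps would lower $\Phi$ by more than $\Delta$, the algorithm returns.

\emph{Counting.} There are at most $\lceil K/J\rceil\le M$ snapshots and $\lceil K/\kappa\rceil$ upper rounds. Each iteration has $\mathcal O(\sqrt\chi)=\mathcal O(\Gamma(M))$ lower rounds. Both initializations minimize a $1$-smooth, $\sigma$-strongly convex function, and $\|\nabla\phi_0(0)\|=\|\tilde g_2\|\le2$. By Lemma~\ref{agd}, they cost the logarithmic term. Each evaluation is followed by one exact average.
\end{proof}

\subsection{Some lemmas for the lower bound}
Symbols introduced from here on are unrelated to those of Algorithm~\ref{alg}. Fix three nondecreasing $C^\infty$ functions on $\R$:
\begin{itemize}
\item $\theta=0$ on $(-\infty,\frac12]$ and $\theta=1$ on $[1,\infty)$;
\item $\varrho=0$ on $(-\infty,\frac12]$, $\varrho'\ge5$ on $[1,4]$, and $\varrho$ equals a constant $\varrho_\infty$ on $[5,\infty)$;
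\item $\psi(t)=t$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$.
\end{itemize}
Since $1-\theta$ is nonnegative with bounded second derivative, $(\theta')^2\le C(1-\theta)$.

Consider the complete binary tree of height $k$. Number its $N=2^{k+1}-1$ nodes recursively: left subtree, right subtree, root. Let $l(j)$ be the height of node $j$, and let $s_l=(3/2)^l$. Node $j$ carries an input $p_j$ and an output $u_j$. Define $g_0(p,u)=-\varrho(p+2)$ and
\begin{equation}\label{rec}
g_{k+1}=\big(1-\theta(\tfrac\tau2)\big)g_k^{\rm L}+\theta(\tfrac\tau4)g_k^{\rm R}-a_k\theta(\tfrac\tau2)-s_k\varrho(\tau)-s_{k+1}\theta(\tau')\varrho\Big(\frac{p_{\rm root}}{s_{k+1}}+2\Big).
\end{equation}
Here $g_k^{\rm L},g_k^{\rm R}$ are copies of $g_k$ on the two subtrees, and $s_k\tau$, $s_k\tau'$ are the outputs of the left and right child of the root. The constants are $a_0=\varrho_\infty$ and $a_{k+1}=2a_k+(s_k+s_{k+1})\varrho_\infty$. By induction, $-a_k\le g_k\le0$ and $a_k\le C2^k$. Also, $g_k$ does not involve $u_N$.

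\begin{lemma}[Multiscale chain]\label{chain}
There is a decomposition $g_k=\sum_{l=0}^kg_{k,l}$ into nonpositive functions with the following properties.
\begin{enumerate}
\item[(a)] $\|\nabla^ig_{k,l}\|\le C2^ls_l^{-i}$ for $0\le i\le3$.
\item[(b)] $g_{k,l}$ involves $p_j$ only if $l(j)=l$, and $u_j$ only if $l(j)\ge l-1$. Its derivative in $p_j$ or $u_j$ vanishes when that variable has modulus at least $5s_{l(j)}$.
\item[(c)] Near a point with $u_j=0$ for all $j\ge i$, no $g_{k,l}$ depends on $u_j$ with $j\ge i$ or on $p_j$ with $j>i$.
\item[(d)] Let $h(v)=g_k(v,v)+\sum_jv_j^2/(2s_{l(j)})$. If $v_N<s_k$, then $\partial_jh(v)\le-1$ for some $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g_{0,0}=g_0$, and let $g_{k+1,k+1}$ consist of the last three terms of \eqref{rec}. For $l\le k$, let $g_{k+1,l}=(1-\theta(\tau/2))g^{\rm L}_{k,l}+\theta(\tau/4)g^{\rm R}_{k,l}$.

(a) Put $\beta_{k,l}=\max_{i\le3}s_l^i\sup\|\nabla^ig_{k,l}\|$, so that $\beta_{l,l}\le C2^l$. The two weights lie in $[0,1]$. The first vanishes for $\tau\ge2$ and the second for $\tau\le2$. The Leibniz rule thus gives $\beta_{k+1,l}\le(1+Cs_l/s_k)\beta_{k,l}$, and the product of these factors over $k\ge l$ is bounded.

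(b) This follows from \eqref{rec} by induction.

(c) Outputs enter only through $\theta$ and $\varrho$, which vanish near $0$. For $j>1$, the term containing $p_j$ has a factor that vanishes near $u_{j-1}=0$. For an inner node, this is $\theta(\tau')$. A leaf $j>1$ is the first node of some right subtree, and the factor is the weight $\theta(\tau/4)$ of that subtree.

(d) Since $-a_k\le g_k\le0$, the derivative of $g_{k+1}$ in the output of the left child is at most $-\varrho'(\tau)$. By induction, $g_k$ is nonincreasing in every variable.

Suppose first that $k=0$, or that the gate $\theta(\tau')$ of the root equals $1$. If $v_N\le-s_k$, the quadratic term gives $\partial_Nh\le-1$. If $|v_N|<s_k$, then $\partial_Nh\le-5+1$.

Otherwise $\tau'<1$, and we use induction on the height. If $\tau<1$, the left copy has weight $1$, and the hypothesis gives a suitable node $j$ in it. The remaining terms of \eqref{rec} can only lower $\partial_jh$. If $1\le\tau\le4$, the derivative at the left child is at most $-5+4$. If $\tau>4$, the right copy has weight $1$, and the hypothesis applies to it.
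\end{proof}

We next split $h$ into a slowly varying part, to be placed in $F$, and a bounded part, to be generated by $f$. We also hide each coordinate in a block. Given unit vectors $e_j\in\R^D$ and blocks $U_j,V_j\in\R^D$, write $u_j=\langle e_j,U_j\rangle$ and $v_j=\langle e_j,V_j\rangle$. Let $\nu=\sigma^3$, and let $l_0$ be the least positive integer with $(8/9)^{l_0}\le\nu$. Put $Q_<(U)=\sum_{l(j)<l_0}\|U_j\|^2/(2s_{l(j)})$, and define $Q_\ge$ in the same way over the other nodes. For $k\ge l_0$ and $\Lambda\ge1$, set
\begin{align*}
A(V)&=\sum\nolimits_{l\ge l_0}g_{k,l}(v,v)+\nu Q_<(V)+Q_\ge(V),\\
B(p,U)&=\sum\nolimits_{l<l_0}g_{k,l}(p,u)+(1-\nu)\Lambda^2\psi\big(Q_<(U)/\Lambda^2\big),\\
R(w,p,U)&=\sum\nolimits_{l<l_0}s_l\psi(w/s_l)g_{k,l}(p,u)+(1-\nu)\Lambda^3\psi(w/\Lambda)\psi\big(Q_<(U)/\Lambda^2\big).
\end{align*}

\begin{lemma}\label{split}
For a suitable $\Lambda$ that depends only on $\kappa$, the following hold.
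\begin{enumerate}
\item[(a)] $A(0)\le0$, $A\ge-C2^k$ and $\|\nabla^2A\|\le C\sigma^3$.
\item[(b)] $R=wB$ for $|w|\le1$. Moreover $\|\nabla^3R\|\le C$ and $\|\nabla^2B\|\le C$, and all derivatives of $R$ and $B$ of lower order, including order zero, are bounded by $C_\kappa$.
\item[(c)] For $c_\perp\in[0,6]$, let $U(V)_j=v_je_j+c_\perp(V_j-v_je_j)$ and $\tilde h(V)=A(V)+B(v,U(V))$. If $\|\nabla(\tilde h-\beta v_N)(V)\|<1$ for some constant $\beta\ge0$, then $v_N\ge s_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from Lemma~\ref{chain}(a), since $2^ls_l^{-2}=(8/9)^l$ and $1/s_{l_0}\le\nu$. For the last terms of $B$ and $R$, note that $\|\nabla Q_<\|^2\le2Q_<$ and $\|\nabla^2Q_<\|\le1$. So $\psi\circ Q_<$ has derivatives up to order three bounded by $C$. The scaling by $\Lambda$ preserves the bounds on $\nabla^2B$ and $\nabla^3R$.

For (c), let $V_<$ be the part of $V$ on nodes of height below $l_0$, and differentiate along $V_<$. The term $\nu Q_<$ contributes at least $\nu\|V_<\|^2/s_{l_0}$. The term with $\psi$ contributes a nonnegative amount, and $\beta v_N$ contributes nothing. By Lemma~\ref{chain}(b), only the $g_{k,l}$ with $l\le l_0$ contribute, and they give at least $-C_\kappa\|V_<\|$. Hence $\|V_<\|\le C_\kappa$, with a constant independent of $\Lambda$. Choose $\Lambda$ so large that this forces $Q_<(U(V))<\Lambda^2$. The derivative of $\tilde h$ along $e_j$ in block $j$ then equals $\partial_jh(v)$, and subtracting $\beta v_N$ can only lower it. Now apply Lemma~\ref{chain}(d).
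\end{proof}

The next lemma is the counterpart of Lemma~\ref{precond}. Along the axis of a smoothed cone, the transverse curvature is inversely proportional to the distance from the apex. We let a variable $t$ move away from one apex and toward another.

\begin{lemma}[Convex switch]\label{switch}
Let $b\ge2$ with $\sigma b^{11}\le1$. Put
\[
\gamma_0=\sigma b^8,\qquad\gamma=\sigma b^{10},\qquad\delta=\sigma b^{11},\qquad\ell=\sigma b^{12},\qquad t_*=\ell-\delta .
\]
There is an absolute constant $C_0$ such that, for every symmetric $0\preceq\cL\preceq I$, some smooth convex function $\Psi(t,z)$ has these properties.
\begin{enumerate}
\item[(a)] $\|\nabla^2\Psi\|\le C$ and $\|\nabla^3\Psi\|\le C$.
\item[(b)] $\Psi$ is even in $z$, $\nabla_z\Psi\in\operatorname{span}\{z,\cL z\}$, and $\Psi(t,0)$ depends neither on $\cL$ nor on the dimension.
\item[(c)] The second-order Taylor polynomial of $\Psi$ at the origin is $\frac12C_0\sigma t^2+\frac12\gamma\|z\|^2$.
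\item[(d)] Near $(t_*,0)$, $\nabla_z\Psi=\delta^2\big((\ell-t)^2+z^\top\cL z\big)^{-1/2}\cL z$. Also $0\le\partial_t\Psi(t_*,0)\le C_0\sigma\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The exponents give $\delta^2/\ell=\gamma$, $\gamma^2/\ell=\gamma_0$ and $\gamma_0^3/\ell^2=\sigma$. Mollify $\max\{\cdot,\frac14\}$ and compose it with the norm. This yields, in every dimension, a smooth, positive, convex, radial function $\omega$ that is constant near $0$ and equals the norm outside the ball of radius $\frac12$. Its derivatives of orders one to three are bounded by $C$. With $\vartheta(t)=\theta(4t/\ell)$, define
\[
G_0(t,z)=\gamma^3\omega\big((t+\gamma,z)/\gamma\big),\qquad G_1(t,z)=\gamma^2\sqrt{(t+\gamma)^2+\gamma_0^2\,\omega(z/\gamma_0)^2},\qquad G=(1-\vartheta)G_0+\vartheta G_1 .
\]
Both $G_0$ and $G_1$ are convex. For $t\ge\ell/8$, put $\tau=(t+\gamma)/\ell\ge\frac18$ and $\bar z=z/\gamma_0$. Then
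\[
E:=G_1-G_0=\gamma_0^3\,\frac{\omega(\bar z)^2-\|\bar z\|^2}{\sqrt{\tau^2+b^{-8}\omega(\bar z)^2}+\sqrt{\tau^2+b^{-8}\|\bar z\|^2}} .
\]
This vanishes for $\|\bar z\|\ge\frac12$, and $\|\partial_t^i\nabla_z^jE\|\le C\gamma_0^{3-j}\ell^{-i}$ for $i+j\le3$. Hence $G=G_0+\vartheta E$ has second and third derivatives bounded by $C$.

We claim that $G+\frac12C_0\sigma t^2$ is convex. Outside the set $\{\ell/8\le t\le\ell/4,\ \|z\|\le\gamma_0/2\}$, the function $G$ agrees locally with $G_0$ or $G_1$. On this set, $\rho:=\|(t+\gamma,z)\|\in[\ell/8,\ell]$. In a direction $(\dot t,\dot z)$, Lagrange's identity bounds the Hessian form of $G_0=\gamma^2\rho$ from below by
\[
\gamma^2\rho^{-3}\|(t+\gamma)\dot z-\dot tz\|^2\ge c\gamma_0\|\dot z\|^2-C\sigma\dot t^2 .
\]
The Hessian form of $G$ is the convex combination of those of $G_0$ and $G_1$, plus $2\vartheta'\dot t\,(\partial_tE\,\dot t+\langle\nabla_zE,\dot z\rangle)+\vartheta''E\dot t^2$. Since $|\vartheta'|\le C\sqrt{1-\vartheta}/\ell$, it is at least
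\[
c(1-\vartheta)\gamma_0\|\dot z\|^2-C\sqrt{1-\vartheta}\,\frac{\gamma_0^2}{\ell}|\dot t|\|\dot z\|-C\sigma\dot t^2\ge-C_0\sigma\dot t^2 .
\]
This proves the claim. Now set
\[
\Psi(t,z)=G\big(t,(I-\cL)^{1/2}z\big)+\delta^3\omega\big((\ell-t,\cL^{1/2}z)/\delta\big)+\tfrac12C_0\sigma t^2-\gamma^2(t+\gamma)-\delta^2(\ell-t).
\]
It is convex and satisfies (a) and (b). Near the origin, the first two terms are exact cones. Their affine parts are cancelled by the last two terms, and their quadratic parts are $\frac\gamma2z^\top(I-\cL)z$ and $\frac{\delta^2}{2\ell}z^\top\cL z$. This gives (c). Near $(t_*,0)$ we have $\vartheta=1$, so the first term does not depend on $z$, and the second is an exact cone. This gives the formula in (d). Finally, $\partial_t\Psi(t_*,0)\ge0$ by convexity and (c), and the upper bound follows from $\partial_tG_1\le\gamma^2$.
\end{proof}

\begin{lemma}[Delay]\label{delay}
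For each $m\ge1$ there is a tridiagonal matrix $0\preceq\cL_0\preceq I$, indexed by $0,\dots,m$, such that the $(0,m)$ entry $c_0$ and the $(m,m)$ entry $c_1$ of $(I+2^{11}m^2\cL_0)^{-1}$ lie in $[\frac16,1]$.
\end{lemma}
\begin{proof}
Put $\hat z_0=z_0$, $\hat z_m=z_m$ and $\hat z_i=\sqrt m\,z_i$ otherwise. Define $z^\top\cL_0z=\frac1{4m}\sum_{i=1}^m(\hat z_i-\hat z_{i-1})^2\le\|z\|^2$. The kernel is spanned by the vector with $\hat z\equiv1$, whose squared norm is at most $3$. So both entries of the projector onto the kernel are at least $\frac13$. If $z$ is orthogonal to the kernel, a weighted mean of the $\hat z_i$ is zero, and $\|z\|^2\le3\max_i\hat z_i^2\le12m^2z^\top\cL_0z$. The inverse therefore differs from the projector by at most $12/2^{11}$ in norm. Its own norm is at most $1$.
\end{proof}

\subsection{The hard instance}
\emph{Parameters.} Fix an integer $m\ge0$ with $2^{11}m^2\sigma\le1$.
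\begin{itemize}
\item If $m\ge1$, take $\Psi$ from Lemma~\ref{switch} with $b=2m^{2/11}$ and $\cL=I_N\otimes\cL_0$. Then $\delta/\sigma=2^{11}m^2$.
\item If $m=0$, take $\Psi=0$, $t_*=\sigma$ and $c_0=c_1=1$, and replace $\gamma$ and $C_0$ by $0$.
\end{itemize}
Let $r=\sigma t_*+\partial_t\Psi(t_*,0)$, which does not depend on $N$. Then $\sigma^2\le r\le C\sigma^2(m+1)^{24/11}$. Put $\eta=2\sqrt\eps$ and $\lambda=\sigma^2\eta$. Choose the height $k$ and the number of stages $S$ by
\[
2^k\le\frac r{\sigma\lambda}<2^{k+1},\qquad S=\Big\lfloor\frac\Delta{C_1\eta r}\Big\rfloor,
\]
where $C_1$ is a large absolute constant. Below, $\mathcal O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$ with $\kappa,\Delta$ fixed. They are uniform in $m$, in $D$, in the hidden vectors and in the point. Since $k\to\infty$ and $\lambda=\mathcal O(2^{-k})$,
\begin{equation}\label{small}
\lambda s_k=o(1),\qquad\lambda^2s_k^3=\mathcal O\big((27/32)^k\big)=o(1),\qquad2^k/s_k^2=o(1).
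\end{equation}

\emph{Variables.} Let $1\le s\le S$, $1\le j\le N$ and $0\le i\le m$. The vector $x$ consists of blocks $\Xi_s,X_{s,j}\in\R^D$. The vector $y$ consists of a scalar $w$ and blocks $T_s,Z_{s,j,i}\in\R^D$. The \emph{hidden vectors} are unit vectors $e_s,e_{s,j,i}\in\R^D$. Put
\begin{gather*}
\xi_s=\langle e_s,\Xi_s\rangle,\qquad\zeta_s=4\xi_s/r,\qquad t_s=\langle e_s,T_s\rangle,\qquad z_{s,j,i}=\langle e_{s,j,i},Z_{s,j,i}\rangle,\\
V_{s,j}=\frac{X_{s,j}}{\sigma\lambda},\qquad U_{s,j}=\frac{Z_{s,j,m}}{c_1\lambda},\qquad p_{s,j}=\frac{z_{s,j,0}}{c_0\lambda}.
\end{gather*}
In stage $s$, the functions $A,B,R$ use the unit vectors $e_{s,j,m}$.

\emph{Masks.} With $\zeta_{S+1}=0$, let
\[
\mu_s(x)=\big(1-\theta(\zeta_{s+1}/2)\big)\Big(1-\theta\Big(\sum\nolimits_{i\le s}\big(1-\theta(\zeta_i/4)\big)\Big)\Big).
\]
If $\mu_s\ne0$, then $\zeta_{s+1}<2$, and all later masks vanish. So at most one mask is nonzero at each point. Where the outer $\theta$ varies, the inner sum is at most $1$, and $(\theta')^2\le C(1-\theta)$ bounds its gradient. Its higher derivatives are diagonal. Thus the derivatives of $\mu_s$ up to order three are $\mathcal O(1)$.

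\emph{Objectives.} Let $\theta_1=1$, and let $\theta_s=\theta(v_{s-1,N}/s_k)$ for $s>1$. Define $F=w+F^0(x)$ and $f=f^0-\pi$, where
\begin{align*}
F^0&=\sum_s\Big[\eta\sigma\lambda A(V_s)-\frac{\eta r}4\big(\varrho(\zeta_s)+\theta_s\varrho(\zeta_s+2)\big)+\frac12\operatorname{dist}\big(\xi_s,[-\tfrac r8,r]\big)^2\Big],\\
f^0&=\frac\sigma2\|y\|^2+\sum_s\Big[\Psi(t_s,z_s)+\frac{C_0\sigma}2\big(\|T_s\|^2-t_s^2\big)+\frac\gamma2\big(\|Z_s\|^2-\|z_s\|^2\big)-\langle\Xi_s,T_s\rangle-\sum_j\langle X_{s,j},Z_{s,j,m}\rangle\Big],\\
\pi&=\lambda^3\sum_s\mu_s(x)\,R(w/\lambda,p_s,U_s).
\end{align*}
Every agent receives $F_i=F$ and $f_i=f$.

\begin{lemma}\label{member}
For small $\eps$, the pair $(F,f)$ satisfies Assumption~\ref{A1} at $x^0=0$, with $\sigma/2$ in place of $\sigma$ and an absolute constant $C_*\ge1$ in place of $1$. Also $y^*(0)=0$. Let $\hat B_s(x)$ be $B(p_s,U_s)$ evaluated at the minimizer $y^0(x)$ of $f^0(x,\cdot)$. Then
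\begin{equation}\label{grad}
\nabla\Phi=\nabla F^0+\eta\sigma\lambda\sum\nolimits_s\mu_s\nabla\hat B_s+\mathcal O(\lambda^2),\qquad\nabla\hat B_s=\mathcal O(1/\lambda).
\end{equation}
\end{lemma}
\begin{proof}
The function $f^0$ is $\sigma$-strongly convex in $y$. It separates over the stages, so its second and third derivatives are bounded by $C$. By Lemma~\ref{split}(b) and the disjointness of the masks, $\nabla\pi=\mathcal O(\lambda^2)$, $\nabla^2\pi=\mathcal O(\lambda)$ and $\|\nabla^3\pi\|\le C+\mathcal O(\lambda)$. This gives the conditions on $f$. All masks vanish at $x=0$, so $y^*(0)=0$.

Clearly $\|\nabla_2F\|=1$. The terms of $F^0$ that contain $A$ have Hessian at most $C\sigma^3\eta/(\sigma\lambda)=C$. Those that contain $\varrho$ have Hessian $\mathcal O(\lambda+1/s_k+2^k/s_k^2)=o(1)$, and different stages involve different variables. The distance terms are $1$-smooth.

The optimality condition in $w$ is $\sigma w=\partial_w\pi=\mathcal O(\lambda^2)$. So $|w^*|<\lambda$, and $R=wB$ gives
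\[
w^*=\kappa\lambda^2\sum\nolimits_s\mu_sB(p_s,U_s),\qquad\kappa\lambda^2=\eta\sigma\lambda .
\]
Strong convexity gives $y^*-y^0=\mathcal O(\lambda^2)$. By the implicit function formula, the Jacobians of $y^*$ and $y^0$ are $\mathcal O(1)$ and differ by $\mathcal O(\lambda)$. The $i$th derivative of $B(p_s,U_s)$ in $y$ is $\mathcal O(\lambda^{-i})$ for $i\le2$. Differentiating $\Phi=F^0+w^*$ now yields \eqref{grad}.

Finally, $F^0(0)\le0$, $F^0\ge-CS(\eta\sigma\lambda2^k+\eta r)\ge-CS\eta r$, and $w^*=\mathcal O(\lambda^2)$. So the gap is at most $\Delta$ when $C_1$ is large.
\end{proof}

\begin{lemma}\label{nostat}
For small $\eps$, the inequality $\|\nabla\Phi(x)\|^2\le\eps$ implies $v_{S,N}\ge s_k$.
\end{lemma}
\begin{proof}
We have $\|\nabla\Phi(x)\|\le\eta/2$. In this proof, lower-level variables are evaluated at $y^0(x)$.

\emph{Step 1: the chain variables are small.} By \eqref{grad}, $\nabla F^0=\mathcal O(\lambda)$. So each $\xi_s$ is within $\mathcal O(\lambda)$ of $[-r/8,r]$, and $\zeta_s\ge-1$. The gradient of $F^0$ in $X_{s,j}$ is a multiple of $e_{s,j,m}$ plus $\eta\nu_jV_{s,j}/s_{l(j)}$, where $\nu_j\in\{\nu,1\}$. The first part vanishes if $|v_{s,j}|\ge5s_{l(j)}$. Hence $\|V_{s,j}\|=\mathcal O(s_{l(j)})$. Since $\sum_js_{l(j)}^2\le9s_k^2$, we get $\|X_s\|=\mathcal O(\lambda s_k)$. Apart from its linear term, $f^0$ is even and $\sigma$-strongly convex in $Z_s$. Therefore
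\[
\|Z_s\|\le\kappa\|X_s\|=\mathcal O(\lambda s_k)=o(1).
\]

\emph{Step 2: the switches.} Since $\Psi$ is even in $z$, we have $\partial_t\nabla_z\Psi=\mathcal O(\|z\|)$. So $\partial Z_s/\partial\xi_s=o(1)$, and \eqref{grad} gives $\partial\Phi/\partial\xi_s=\partial F^0/\partial\xi_s+o(\lambda)$. For $\zeta_s\le4$,
\[
\partial F^0/\partial\xi_s\le-\eta\big(\varrho'(\zeta_s)+\theta_s\varrho'(\zeta_s+2)\big).
\]
It follows that $\zeta_s\notin[1,4]$ for every $s$, and that $\theta_s=1$ implies $\zeta_s>4$. In particular, $\zeta_1>4$. Let $s$ be the largest index with $\zeta_1,\dots,\zeta_s>4$. Then $\zeta_{s+1}<1$, so $\mu_s=1$. Also $\xi_s=r+\mathcal O(\lambda)$.

\emph{Step 3: the response in stage $s$ is nearly linear.} Let $m\ge1$. The equation for $t_s$ reads $\sigma t_s+\partial_t\Psi(t_s,0)=\xi_s+\mathcal O(\|z_s\|^2)$. Its left side has slope at least $\sigma$ and equals $r$ at $t_*$. Thus $t_s=t_*+\mathcal O(\lambda+\lambda^2s_k^2)$. By Lemma~\ref{switch}(d), the equation for $z_s$ is
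\[
(\sigma I+\delta'\cL)z_s=\hat x,\qquad\delta'=\delta+\mathcal O(\lambda+\lambda^2s_k^2),
\]
where $\hat x$ has entry $\sigma\lambda v_{s,j}$ at $(j,m)$ and zeros elsewhere. Replacing $\delta'$ by $\delta$ changes $z_s$ by $\mathcal O(\lambda^2s_k+\lambda^3s_k^3)$, which is $o(\lambda)$ by \eqref{small}. Orthogonally to $e_{s,j,m}$, the block $Z_{s,j,m}$ equals $X_{s,j}/(\sigma+\gamma)$. By the definitions of $c_0$ and $c_1$,
\[
(p_s,U_s)=(v_s,U(V_s))+o(1),\qquad c_\perp=\frac\sigma{c_1(\sigma+\gamma)}\le6 .
\]
The Hessian of $f^0$ in this stage is within $o(1)$ of its value at $(t_s,z_s)=(t_*,0)$. So the Jacobian of $V_s\mapsto(p_s,U_s)$ is also within $o(1)$ of the linear map $V_s\mapsto(v_s,U(V_s))$. For $m=0$, both statements hold exactly.

\emph{Step 4: conclusion.} The only other term of $F^0$ that involves $X_s$ is the one with $\theta_{s+1}$, and it is nonincreasing in $v_{s,N}$. So \eqref{grad} and Lemma~\ref{split}(b) give
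\[
\nabla_{X_s}\Phi=\eta\nabla(\tilde h-\beta v_N)(V_s)+o(\lambda)\quad\text{for some }\beta\ge0 .
\]
By Lemma~\ref{split}(c), $v_{s,N}\ge s_k$. If $s<S$, then $\theta_{s+1}=1$ and $\zeta_{s+1}>4$, contrary to the choice of $s$. Hence $s=S$.
\end{proof}

We arrange the hidden vectors in ordered \emph{groups}, stage by stage. Stage $s$ begins with the group $\{e_s\}$ and continues through the nodes $j=1,\dots,N$. An inner node forms the single group $\{e_{s,j,0},\dots,e_{s,j,m}\}$. A leaf forms the $m+1$ \emph{leaf groups} $\{e_{s,j,0}\},\dots,\{e_{s,j,m}\}$, in this order. Each stage has $2^k(m+1)$ leaf groups.

\begin{lemma}\label{hide}
Fix a group $\mathfrak g$ and a query $(x,y,v)$. Consider hidden vectors such that those in $\mathfrak g$ and in all later groups are orthogonal to every block of the query. Among such choices:
\begin{enumerate}
\item[(a)] Near $(x,y)$, $F$ and $\pi$ do not depend on the groups after $\mathfrak g$. If $\mathfrak g$ is a leaf group, $F$ does not depend on $\mathfrak g$ either.
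\item[(b)] The value, gradient and matrix-vector products of $f^0$ do not depend on the groups after $\mathfrak g$.
\item[(c)] The Hessian of $f^0$ does not depend on the stages after that of $\mathfrak g$. If $m=0$, it depends on no hidden vector.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathfrak g$ lie in stage $s$.

(a) In a later stage $s'$ we have $\zeta_{s'}=0$, $v_{s'}=0$ and $v_{s'-1,N}=0$. So its mask, its $\varrho$ terms and its distance term vanish locally. By Lemma~\ref{chain}(b),(c), $A(V_{s'})$ is locally a function of the block norms, because $A$ contains no leaf input. If $\mathfrak g=\{e_s\}$, the same applies to stage $s$, except for a term that involves $e_s$. If $\mathfrak g$ belongs to node $j$, then $u_{s,j'}=v_{s,j'}=0$ for all $j'\ge j$. By Lemma~\ref{chain}(c), the only hidden coordinate of these nodes that can enter is the input of node $j$. For a leaf, this is $p_{s,j}$, which involves only $e_{s,j,0}$ and occurs only in $\pi$.

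(b) The hidden vectors enter $f^0$ only through the functions
\[
\Psi(t_{s'},z_{s'})-\tfrac12C_0\sigma t_{s'}^2-\tfrac12\gamma\|z_{s'}\|^2 .
\]
For $s'>s$, these vanish to second order at the query by Lemma~\ref{switch}(c). In stage $s$, the vector $z_s$ is supported on groups before $\mathfrak g$. Since $\cL_0$ is tridiagonal, $\cL z_s$ is supported on groups up to $\mathfrak g$. Lemma~\ref{switch}(b) gives the claim for the gradient. The products are derivatives of the gradient along a line on which the orthogonality persists.

(c) This follows from the same display. For $m=0$, the displayed functions are zero.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
\begin{proof}
It suffices to work with the constants of Lemma~\ref{member}. Indeed, build the instance with $\sigma=2C_*/\kappa$ and accuracy $C_*^2\eps$, and divide both functions by $C_*$. The result satisfies Assumption~\ref{A1}, and the bounds change by absolute factors.

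\emph{Choice of $m$.} For small $\eps$ and $m\ge1$, we have $S\ge c_2\kappa^2\Delta/(\sqrt\eps\,m^{24/11})$ with an absolute $c_2>0$. Take the largest $m\ge1$ such that
\[
2^{11}m^2\le\kappa\qquad\text{and}\qquad2M\le\frac{c_2\kappa^2\Delta}{\sqrt\eps\,m^{24/11}},
\]
and take $m=0$ if there is none. Then $m+1\ge c\,\Gamma(M)$. If $m\ge1$, also $M\le S/2$.

\emph{The adversary.} Let $D$ exceed the total number of blocks in all queries and in the output. The adversary fixes the groups in order. It always chooses vectors orthogonal to all blocks queried so far, including those of the current round. Let $\mathfrak g$ be the first group not yet fixed.
\begin{itemize}
\item In an upper round, it fixes $\mathfrak g$ unless $\mathfrak g$ is a leaf group.
\item In a lower round, it fixes $\mathfrak g$.
\item In a snapshot with $m\ge1$, it also fixes the rest of the stage of $\mathfrak g$.
\end{itemize}
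By Lemma~\ref{hide}, the fixed groups determine the answers, and the answers agree with every later choice.

Suppose the last group is not fixed when the algorithm stops. Choose the remaining vectors orthogonal to the blocks of the output $\bar x$ as well. Then $v_{S,N}=0$, and $\|\nabla\Phi(\bar x)\|^2>\eps$ by Lemma~\ref{nostat}. So a correct algorithm makes the adversary fix every group. The third rule is used in at most $S/2$ stages. In each other stage, every leaf group takes a lower round of its own. Hence
\[
N_f\ge\frac S2\,2^k(m+1)\ge c\,\frac\Delta{\eta\sigma\lambda}\,(m+1)\ge c\,\frac{\kappa^3\Delta}\eps\,\Gamma(M).
\]

\emph{The bound on $N_F$.} Use the same construction with $m=0$ and $\lambda=\sigma\eta$, but take
\[
f=f^0,\qquad F=F^0+\lambda^2\sum\nolimits_s\mu_sB(p_s,U_s).
\]
By Lemma~\ref{split}, $\nabla F$ is $C$-Lipschitz and $\nabla_2F=\mathcal O(\lambda)$. The gap estimate is unchanged. Now $y^*=y^0$ and $\lambda^2=\eta\sigma\lambda$, so \eqref{grad} holds, and with it Lemma~\ref{nostat}. The function $f$ contains no hidden vector. By the proof of Lemma~\ref{hide}(a), $F$ locally does not depend on the groups after $\mathfrak g$. The adversary therefore fixes one group per upper round and none in any other round. This gives $N_F\ge S2^k\ge c\Delta/(\eta\sigma\lambda)\ge c\kappa^2\Delta/\eps$.
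\end{proof}

\begin{remark}\label{s3}
S$^3$LDBO is randomized, but one instance covers all outcomes of its coins. Take the first instance above with $M=0$, $D=1$ and all hidden vectors equal to $1$. Every coordinate except $w$ then belongs to a group. The proof of Lemma~\ref{hide} shows that if $(x,y,v)$ vanishes on $\mathfrak g$ and all later groups, then the gradients and products vanish after $\mathfrak g$. S$^3$LDBO uses its matrices only through such products, and otherwise forms linear combinations and rescales vectors. Started at zero, it thus reaches at most one new group per computing iteration. By Lemma~\ref{nostat}, it needs $\Omega(\kappa^{7/2}\Delta/\eps)$ computing iterations for small $\eps$, whatever $p$ and the stepsizes are.
\end{remark}

\end{document}
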